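# READ OUT BEFORE YOU SOLVE: A SHORT PROOF OF THE DECODER-RELATIVE VELOCITY RISK LAW

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A flow model that cannot compute the answer to its prompt must make a velocity error. The main theorem of *Plan Before You Denoise* (Anonymous, 2026) quantifies this: if the available readouts explain a fraction $\mathcal A$ of the answer's variance, the error is at least $1-\mathcal A$ times the cost of ignoring the prompt. The original proof computes the optimal field and then estimates a matrix inverse. We prove the theorem with one application of Cauchy–Schwarz. Integrating any admissible velocity field against a fixed vector field gives an admissible readout, and a small velocity error forces that readout to predict the answer. The argument needs no Gaussian calculation, basis, or optimization. We also derive the exact risk formula in the extended statement of the theorem, using the fact that a weighted mean minimizes weighted squared distance.

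## 1 INTRODUCTION

A prompt may determine what should be drawn in a way that the generator cannot work out. Anonymous (2026), cited below as PBYD, model this in conditional flow matching (Lipman et al., 2023). The velocity field may depend arbitrarily on the noisy image, but its dependence on the prompt must lie in a linear space $\mathcal H$. Their main result bounds the velocity error from below by the error of predicting the answer within $\mathcal H$. It appears as their Theorem 1 and, with an exact formula added, as their Theorem 4.

**The original route.** PBYD first derive closed forms for the noisy density, the Bayes velocity, and the posterior of the prompt. They then decompose the field by direction, solve normal equations at every image, symmetrize the inverse Gram matrix, and bound it in the Loewner order.

**A velocity field contains a readout.** The lower bound does not require the optimal field. It follows from three observations:

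1. **Averaging.** The unconditional velocity is the posterior average of the two conditional velocities. Their deviations from it, weighted by density, are therefore a single vector field $\kappa$ and its negative.
2. **Linearity.** Integrating an admissible field against $\kappa$ removes the image variable and leaves an element of $\mathcal H$.
3. **Cauchy–Schwarz.** After centring and scaling, this element misses the answer by no more than the velocity error allows.

**Contributions.**

- **A direct proof of the risk law.** We prove both bounds and both endpoint claims with the original hypotheses and constants (Theorem 1). Up to a factor of two, the same proof covers arbitrary data distributions (Corollary 1).
- **An elementary proof of the exact formula.** We split the risk into two-point averaging problems (Theorem 2). Theorems 1 and 2 together contain every assertion of PBYD's Theorems 1 and 4.

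PBYD's separate results on oracle rounds and disclosure time are not treated here.

## 2 SETUP

**Data and path.** The prompt $A$ is uniform on $\{-1,1\}^m$, and its answer $Y=f(A)\in\{-1,1\}$ has mean zero. Fix $1\le k\le d$ and let $\varphi$ be the standard Gaussian density on $\mathbb R^d$. Given $A$, the image $D$ has density

$$\varphi(x)\bigl(1+Yg_k(x)\bigr),\qquad g_k(x)=\prod_{i=1}^k\operatorname{sign}(x_i). \tag{1}$$

Fix $\sigma\in(0,1)$, which we suppress in the notation. With $G\sim\mathcal N(0,I_d)$ independent of $(A,D)$, put

$$X=(1-\sigma)D+\sigma G,\qquad \dot X=G-D.$$

**Densities and velocities.** Let $p_y$ be the density of $X$ given $Y=y$. It is also the density of $X$ given any one prompt with answer $y$. As a Gaussian convolution, it is smooth and positive. The marginal $p=(p_++p_-)/2$ is the density of $\mathcal N(0,((1-\sigma)^2+\sigma^2)I_d)$. Write

$$v^y(x)=\mathbb E[\dot X\mid X=x,Y=y],\qquad v^0(x)=\mathbb E[\dot X\mid X=x].$$

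**Definition 1** (PBYD). *Let $\mathcal H$ be a linear space of real functions on $\{-1,1\}^m$ with $1\in\mathcal H$, and let $\Pi_{\mathcal H}$ be the orthogonal projection onto it under the uniform measure. The **accessibility** of the answer is*

$$\mathcal A=1-\inf_{h\in\mathcal H}\mathbb E\,(h(A)-Y)^2=\|\Pi_{\mathcal H}f\|^2. \tag{2}$$

*A measurable field $v(x,\alpha)\in\mathbb R^d$ is **admissible** if, for almost every $x$, every coordinate of $v(x,\cdot)$ lies in $\mathcal H$. The **restricted risk** and the **baseline risk** are*

$$R=\inf_{v\text{ admissible}}\mathbb E\|v(X,A)-v^Y(X)\|^2,\qquad J=\mathbb E\|v^0(X)-v^Y(X)\|^2.$$

PBYD denote these quantities by $\mathcal A^{(2)}_{\mathcal H}$, $R_{\mathcal H,\sigma}$, and $J_{k,\sigma}$. The baseline $J$ is finite because $\dot X$ is square integrable.

## 3 THEORETICAL ANALYSIS

### 3.1 THE RISK LAW: FROM A FIELD TO A READOUT

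**Theorem 1** (Decoder-relative velocity risk; PBYD). *For every $\mathcal H$ as above and every $\sigma\in(0,1)$,*

$$J(1-\mathcal A)\le R\le J. \tag{3}$$

*If $\mathcal A=0$, then $v^0$ is an optimal admissible field and $R=J$. If $\mathcal A=1$, equivalently $f\in\mathcal H$, then $v^Y$ is admissible and $R=0$.*

The proof (Appendix B.1) assigns to each admissible $v$ of finite risk a readout $h\in\mathcal H$ such that

$$J\,\bigl(h(\alpha)-f(\alpha)\bigr)^2\le\mathbb E\bigl[\|v(X,A)-v^Y(X)\|^2\bigm|A=\alpha\bigr] \tag{4}$$

for every prompt $\alpha$. The lower bound is the average of (4). The data model enters only through the fact that ignoring the prompt is equally costly for the two answers. Dropping that symmetry loses at most a factor of two.

**Corollary 1** (Arbitrary data). *Replace (1) by any two laws with finite second moments, one for each answer. Put $J_y=\int\|v^y-v^0\|^2p_y\,dx$. If $J>0$, then*

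$$R\ge\frac{J^2}{\max(J_+,J_-)}(1-\mathcal A)\ge\frac J2(1-\mathcal A).$$

### 3.2 THE EXACT RISK: ONE WEIGHTED MEAN PER FEATURE

Return to model (1) and define

$$H(x)=\mathbb E[g_k(D)\mid X=x],\qquad \ell(x)=\Bigl(\frac{\sigma}{1-\sigma}\Bigr)^2\frac{\|\nabla H(x)\|^2}{1-H(x)^2}.$$

**Theorem 2** (Exact risk; PBYD). *Let $\Phi=(\phi_1,\dots,\phi_n)^\top$ be an orthonormal basis of $\mathcal H$. Set $a=\mathbb E[Y\Phi(A)]$ and $T=\mathbb E[Y\Phi(A)\Phi(A)^\top]$. Then $\|a\|^2=\mathcal A$, $J=\mathbb E\,\ell(X)$, and*

$$R=\mathbb E\Bigl[\ell(X)\Bigl\{1-\bigl(1-H(X)^2\bigr)\,a^\top\bigl(I-H(X)^2T^2\bigr)^{-1}a\Bigr\}\Bigr]. \tag{5}$$

The proof (Appendix B.2) uses features that stay orthogonal within each answer class. The best coefficient of each feature is then a weighted mean of two points. Neither theorem is used in the proof of the other.

## 4 CONCLUSION

The risk law is a reduction between two regression problems: an accurate velocity field yields an accurate readout of the answer. Proving it this way removes the need to solve for the optimal field. It also shows that the sign-product distribution matters to the bound only through its symmetry.

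## AI USE STATEMENT

An AI model produced the arguments and the text. The proofs have not been formally verified.

## REPRODUCIBILITY STATEMENT

Appendix B contains all proofs and assumes no result of PBYD. There are no experiments.

## A RELATED WORK

### A.1 THE ORIGINAL PROOF

The model and both theorems are due to PBYD, whose notion of accessibility comes from usable information (Xu et al., 2020). Theirs is the only earlier proof we know. We keep their coordinate reflection and their endpoint fields. To match their formula for $\ell$, we also keep their use of Tweedie's identity (see Efron, 2011). The cancellation in their Eq. (27), which they obtain from explicit formulas, is an instance of our averaging identity (7).

The proofs differ in two ways:

1. *The lower bound.* The readout (8) replaces their Lemma 1, the directional decomposition, the normal equations, the residual calculation, and the operator inequality.
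2. *The exact formula.* Both proofs minimize pointwise in the image, so the saving here is smaller. Ours conditions on the answer and separates the features first. It needs no posterior on prompts, directional decomposition, or linear system.

### A.2 CONDITIONING AND PREDICTION

Pan et al. (2026) relate the gap between unconditional and conditional denoising losses, a rescaling of $J$, to mutual information. Huang & Huang (2026, Lemma C.6) bound the error of a generator that sees a frozen representation by the part of the conditional mean that the representation loses. Their argument also reduces generation to regression. Its restriction concerns the information retained, whereas the features spanning $\mathcal H$ may determine the entire prompt. Diffusion classifiers (Li et al., 2023; Clark & Jaini, 2023) likewise extract a predictor from a denoiser, but they label an image by comparing losses. Our readout labels a prompt and is affine in the field.

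### A.3 CLASSICAL TOOLS

Bounding a squared error by pairing it with a test function is the method behind the Cramér–Rao inequality and the bound of Chapman & Robbins (1951). The basis in Appendix B.2, which diagonalizes the second moments of two classes at once, is that of Fukunaga & Koontz (1970).

## B THEORETICAL ANALYSIS AND PROOFS

**Reflection.** Let $S$ negate the first coordinate of $\mathbb R^d$. By (1), the law of $(SD,SG)$ given $Y=y$ equals the law of $(D,G)$ given $Y=-y$. Hence

$$p_{-y}(Sx)=p_y(x),\qquad v^{-y}(Sx)=Sv^y(x),\qquad v^0(Sx)=Sv^0(x). \tag{6}$$

### B.1 THE RISK LAW: THEOREM 1

*Proof of Theorem 1.* The tower property gives $(p_++p_-)v^0=p_+v^++p_-v^-$. Equivalently, the vector field

$$\kappa:=y\,p_y\,(v^y-v^0) \tag{7}$$

is the same for $y=1$ and $y=-1$. The two numbers $J_y=\int\|v^y-v^0\|^2p_y\,dx$ have average $J$ and are equal by (6), so both equal $J$.

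**Step 1: The readout.** The lower bound is trivial if $J=0$, so suppose $J>0$. Given an admissible $v$ of finite risk, define

$$h(\alpha)=\frac1J\int\bigl(v(x,\alpha)-v^0(x)\bigr)\cdot\kappa(x)\,dx. \tag{8}$$

Every prompt has positive probability, so $v(\cdot,\alpha)-v^0\in L^2(p_{f(\alpha)})$. By (7) with $y=f(\alpha)$, the integral therefore converges absolutely. For almost every $x$, the integrand belongs to $\mathcal H$ as a function of $\alpha$, because $v$ is admissible and $1\in\mathcal H$. Since $\mathcal H$ is a finite-dimensional linear space, $h\in\mathcal H$.

**Step 2: Cauchy–Schwarz.** Fix $\alpha$ and put $y=f(\alpha)$. By (7), $\int(v^y-v^0)\cdot\kappa\,dx=yJ$. Subtracting this from $Jh(\alpha)$ gives

$$J\,\bigl(h(\alpha)-y\bigr)=y\int\bigl(v(\cdot,\alpha)-v^y\bigr)\cdot(v^y-v^0)\,p_y\,dx. \tag{9}$$

Cauchy–Schwarz in $L^2(p_y)$ now gives

$$J^2\bigl(h(\alpha)-y\bigr)^2\le J\int\|v(\cdot,\alpha)-v^y\|^2p_y\,dx,$$

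which is (4). Averaging over $\alpha$ and using (2),

$$\mathbb E\|v(X,A)-v^Y(X)\|^2\ge J\,\mathbb E\,(h(A)-Y)^2\ge J(1-\mathcal A).$$

**Step 3: Endpoints.** The field $v^0$ is admissible and has risk $J$. Thus $R\le J$, and $v^0$ is optimal when $\mathcal A=0$. By (2), $\mathcal A=1$ exactly when $f\in\mathcal H$. In that case $v^Y=\frac12(v^++v^-)+\frac12f(A)(v^+-v^-)$ is admissible and has risk zero. □

*Proof of Corollary 1.* Identity (7) still holds, and now

$$\int(v^y-v^0)\cdot\kappa\,dx=yJ_y=yJ+\tfrac12(J_+-J_-).$$

Subtract the constant $(J_+-J_-)/(2J)$ from the readout (8). The result lies in $\mathcal H$ and satisfies (9). Cauchy–Schwarz and averaging give $J^2(1-\mathcal A)\le\max(J_+,J_-)\,R$. Finally, $\max(J_+,J_-)\le J_++J_-=2J$. □

### B.2 THE EXACT RISK: THEOREM 2

*Proof of Theorem 2.* The vector $a$ lists the coordinates of $\Pi_{\mathcal H}f$, so $\|a\|^2=\mathcal A$.

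**Step 1: The weight $\ell$ is a variance.** Since $g_k(D)=Y$ almost surely, $H(x)=\mathbb E[Y\mid X=x]$. Hence $p_y=(1+yH)p$ and $|H|<1$. Differentiating the Gaussian convolution $p_y$ gives Tweedie's identity, $\mathbb E[G\mid X=x,Y=y]=-\sigma\nabla\log p_y(x)$. Because $\dot X=(G-X)/(1-\sigma)$,

$$v^+-v^-=-\frac{\sigma}{1-\sigma}\nabla\log\frac{1+H}{1-H},\qquad\text{so}\qquad \ell=\frac{1-H^2}{4}\,\|v^+-v^-\|^2. \tag{10}$$

Given $X$, the vector $v^Y(X)$ takes the values $v^\pm(X)$ with probabilities $(1\pm H(X))/2$. Its conditional mean is $v^0(X)$, and by (10) its conditional variance is $\ell(X)$. Thus $J=\mathbb E\,\ell(X)$.

**Step 2: Separate the features.** An orthogonal change of basis leaves (5) unchanged, so assume $T=\operatorname{diag}(t_1,\dots,t_n)$. Then $|t_j|=|\mathbb E[Y\phi_j^2]|\le1$. Since $\mathbf 1_{Y=y}=(1+yY)/2$,

$$\mathbb E[\mathbf 1_{Y=y}\,\phi_i(A)\phi_j(A)]=\tfrac12(1+yt_j)\,\mathbf 1_{i=j}. \tag{11}$$

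Expand $1=\sum_j\beta_j\phi_j$. Then $\sum_j\beta_j^2=1$ and $a_j=\sum_i\beta_i\,\mathbb E[Y\phi_i\phi_j]=t_j\beta_j$.

The admissible fields are $v(x,\alpha)=\sum_j\phi_j(\alpha)c_j(x)$, with arbitrary measurable $c_j:\mathbb R^d\to\mathbb R^d$. For such a field, $v-v^y=\sum_j\phi_j\,(c_j-\beta_jv^y)$. By (11), its risk is

$$\sum_j\int\sum_{y=\pm1}\lambda_{j,y}\,\|c_j-\beta_jv^y\|^2\,p\,dx,\qquad \lambda_{j,y}=\tfrac12(1+yt_j)(1+yH). \tag{12}$$

**Step 3: Take weighted means.** For $\lambda,\mu\ge0$ with $\lambda+\mu>0$,

$$\min_c\bigl\{\lambda\|c-\xi\|^2+\mu\|c-\eta\|^2\bigr\}=\frac{\lambda\mu}{\lambda+\mu}\|\xi-\eta\|^2,$$

attained at $c=(\lambda\xi+\mu\eta)/(\lambda+\mu)$. Apply this in (12) for each $j$ and $x$; the minimizers are measurable in $x$. The two weights have sum $1+t_jH>0$ and product $(1-t_j^2)(1-H^2)/4$. Using (10),

$$R=\sum_j\beta_j^2(1-t_j^2)\int\frac{\ell\,p}{1+t_jH}\,dx=\sum_j\beta_j^2(1-t_j^2)\int\frac{\ell\,p}{1-t_j^2H^2}\,dx. \tag{13}$$

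The second equality averages the integrand at $x$ and $Sx$: by (6) and (10), reflection preserves $p$ and $\ell$ and negates $H$. Finally, substitute

$$\frac{\beta_j^2(1-t_j^2)}{1-t_j^2H^2}=\beta_j^2-\frac{(1-H^2)\,a_j^2}{1-t_j^2H^2}$$

into (13) and sum over $j$ to obtain (5). □

**Remark: The bound from the exact formula.** Each integral on the right of (13) is at least $J$, and the nonnegative coefficients $\beta_j^2(1-t_j^2)=\beta_j^2-a_j^2$ sum to $1-\mathcal A$. Thus (13) also gives the lower bound term by term. A reader who wants the full extended statement from a single argument needs only the reflection (6), this subsection, and the endpoint step of Appendix B.1.
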